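\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}[Prop]{Lemma}
\theoremstyle{remark}
\newtheorem{exx}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\var{\mathrm{Var}}
\def\Re{\mathrm{Re}\,}
\def\ud{\underline{d}}
\def\od{\overline{d}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}

\begin{document}

\title{Increase of memory by random sampling:\\
sharp bounds for the variance of partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary process is sampled along an independent increasing random walk with an aperiodic step law, and memory is measured by the growth of the variance of the partial sums. We show that such sampling can increase memory, and we find by how much. There is a Gaussian process whose sums have variance asymptotic to $n$, while the sampled sums have variance at least $n^{5/4-o(1)}$ for all $n$, and $n^{3/2-o(1)}$ along a subsequence. Both exponents are optimal. For each initial memory parameter $d\in[0,1/2[$ we determine all possible pairs of lower and upper memory exponents in which the upper one exceeds $d$. We also find the largest value of each exponent when the steps have a finite moment of a given order $\beta<1$. An increase is always irregular: if the sampled process has a memory parameter, this parameter is at most $d$. The examples necessarily have steps with infinite mean and covariances which are not absolutely summable.
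\end{abstract}

\vskip .5cm

{\bf keywords:} Aliasing, Heavy tails, Long memory, Random sampling, Random walk in random scenery, Variance of partial sums

\textbf{Mathematics Subject Classification:} 60G10 60G50 60F17 62M10

\section{Introduction}

This paper determines how much memory random sampling can add to the partial sums of a stationary process.

Let $\X=(X_n)_{n\in\Z}$ be a real, centred, second order stationary process with covariance $\sigma_X$, where $\sigma_X(0)>0$. Let $(T_n)_{n\geq0}$ be a random walk independent of $\X$, started at $0$, whose steps are positive integers with law $S$. The sampled process $\Y$ is
\[
Y_n=X_{T_n},\qquad n\geq 0 .
\]
We write $\hat S(\lambda)=\E(e^{i\lambda T_1})$, and we call $S$ \emph{aperiodic} if $|\hat S|<1$ on $]0,\pi]$. This holds as soon as $S$ charges both $1$ and $2$.

Sampling along a random walk was introduced by Shapiro and Silverman \cite{SS} as a remedy for aliasing. Aliasing matters for memory. For instance, keeping one observation in three moves a pole of the spectral density from $2\pi/3$ to the origin \cite[Example 2]{PV}. An aperiodic law folds no fixed nonzero frequency onto the origin.

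Philippe and Viano \cite{PV} studied the effect of random sampling on memory. They proved that absolute summability of the covariance is always preserved (their Proposition 1), and that a covariance of order $h^{-\alpha}$ keeps its exponent when $\E(T_1)<\infty$. Heavy tails reduce memory: by their Proposition 7, for $\alpha,\beta\in]0,1[$,
\begin{equation}\label{PV7}
\sigma_X(h)=O(h^{-\alpha})\ \text{ and }\ \liminf_{x\to\infty}x^\beta\,\P(T_1>x)>0
\quad\Longrightarrow\quad \sigma_Y(h)=O(h^{-\alpha/\beta}).
\end{equation}
Continuous time processes are treated in \cite{PRV} and \cite{OPR}. For regularly varying tails, Ould Haye and Philippe \cite{OP1} obtained an equivalent of $\sigma_Y$ and, for linear processes, the limit laws of the sampled sums. They consider L\'evy-driven moving averages in \cite{OP2}. In all these results memory is either preserved or reduced.

The literature on the central limit theorem gives the same impression. Under weak dependence conditions, sums along a transient walk keep the normalisation $\sqrt n$ (see \cite{GP}, \cite{CC}). For reversible Markov chains, the Kipnis--Varadhan theorem survives every sampling law which charges an odd integer \cite{LR}. The larger normalisation $n^{3/4}$ of Kesten and Spitzer \cite{KS} comes from the returns of a recurrent walk, whereas $(T_n)$ never visits a site twice. We know of no earlier example in which an aperiodic increasing walk raises the growth exponent of the variance above both its initial value and $1$.

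Instead of the absolute values of the covariances, we use the other customary measure of memory, the variance of the sums (see \cite{HY}, \cite{Da}). Put
\[
W_X(n)=\frac1n\var(X_1+\dots+X_n),\qquad
\ud_X=\liminf_{n\to\infty}\frac{\log W_X(n)}{2\log n},\qquad
\od_X=\limsup_{n\to\infty}\frac{\log W_X(n)}{2\log n}.
\]
When the lower and upper exponents coincide, their value is called the \emph{memory parameter}. It equals $d$ for a FARIMA $(p,d,q)$ process. Throughout the paper $0\leq d<1/2$, and
\[
\alpha=1-2d,\qquad H=d+\frac12,\qquad \Phi_d(y)=\frac{(1+2d)\,y}{4y+1-2d}\quad(y\geq0).
\]
The function $\Phi_d$ is increasing, $\Phi_d(d)=d$, and $\Phi_d(y)<y$ for $y>d$. The letters $c,C$ denote positive constants which may change from line to line.

In Section \ref{Gen} we prove that if $S$ is aperiodic and $\od_X\leq d$, then either $\od_Y\leq d$, or
\begin{equation}\label{region}
d<\od_Y\leq\frac{1+2d}{4}\qquad\text{and}\qquad 0\leq\ud_Y\leq\Phi_d(\od_Y).
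\end{equation}
In particular the memory parameter of $\Y$, if it exists, is at most $d$. This needs no regularity of $\sigma_X$ or of the tail of $S$. We also bound both exponents when $\E(T_1^\beta)<\infty$.

The main examples are in Section \ref{Princ}. Every pair allowed by (\ref{region}) is obtained from a Gaussian process with $W_X(n)\sim cn^{2d}$ and one explicit sampling law. The bounds under a moment condition are attained as well. Thus the conclusions of \cite{PV} that sampling creates no long memory, and that heavy tails reduce memory, do not extend to the variance of the sums. The exponent $\alpha/\beta$ of (\ref{PV7}) becomes $\alpha/(2-\beta)$ in the worst case.

Section \ref{Short} treats the case $d=0$. There, for aperiodic laws with $\E(T_1^\beta)<\infty$, $0\leq\beta\leq1$, the optimal bounds are
\begin{equation}\label{dzero}
\od_Y\leq\frac{1-\beta}{2(2-\beta)},\qquad \ud_Y\leq\frac{1-\sqrt\beta}{8}.
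\end{equation}
We also show that the sampled sums can converge, along a subsequence, to the Kesten--Spitzer process.

\section{Some restrictions valid for all aperiodic laws}\label{Gen}

In this section $S$ is aperiodic and $\od_X\leq d$. Proposition \ref{upper} bounds the upper exponent of $\Y$. Propositions \ref{joint} and \ref{lower} show that an increase of memory cannot be equally strong at all sample sizes.

\subsection{Representation of the variance}

Let $\mu$ be the spectral measure of $\X$, folded onto $[0,\pi]$, so that $\sigma_X(h)=\int\cos(h\lambda)\,\mu(d\lambda)$. As in \cite{PV}, we start from $\sigma_Y(h)=\E(\sigma_X(T_h))=\int\Re\hat S(\lambda)^h\,\mu(d\lambda)$ for $h\geq0$. With
\[
K_n(z)=1+2\,\Re\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)z^h ,
\]
this gives
\begin{equation}\label{rep}
W_X(n)=\int K_n(e^{i\lambda})\,\mu(d\lambda),\qquad W_Y(n)=\int K_n(\hat S(\lambda))\,\mu(d\lambda).
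\end{equation}
On the unit circle $K_n$ is the Fej\'er kernel. It is nonnegative and satisfies the classical bounds (see e.g. \cite{DU})
\begin{equation}\label{fejer}
K_n(e^{i\lambda})\leq\min\Big\{n,\frac{\pi^2}{n\lambda^2}\Big\}\quad(|\lambda|\leq\pi),\qquad
K_n(e^{i\lambda})\geq\frac{4n}{\pi^2}\quad(|\lambda|\leq 1/n).
\end{equation}
Hence $\mu([0,1/n])\leq\pi^2W_X(n)/(4n)$. So $\mu(\{0\})=0$, and the strict inequality $\od_X<d$ implies
\begin{equation}\label{int}
\int\lambda^{-\alpha}\mu(d\lambda)<\infty .
\end{equation}
All the bounds of this section are continuous in $d$. Replacing $d$ by a slightly larger number, we therefore assume (\ref{int}) in their proofs. For $\kappa\geq\alpha$ and $w>0$, bounding a minimum by a weighted geometric mean then yields
\begin{equation}\label{interp}
\int\min\Big\{n,\frac1{w\lambda^\kappa}\Big\}\mu(d\lambda)\leq C\,n^{1-\alpha/\kappa}\,w^{-\alpha/\kappa}.
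\end{equation}

\begin{Lem}\label{kernel}
Let $|z|\leq1$, $z\neq1$.
\begin{enumerate}[(i)]
\item For every $n\geq1$,
\[
\frac1{\pi^3}\,\frac{1-|z|^2}{|1-z|}\,\min\Big\{n,\frac1{|1-z|}\Big\}\leq K_n(z)\leq\min\Big\{n,\frac4{|1-z|}\Big\}.
\]
\item If $n\geq N\geq2$ and $|1-z|\geq1/N$, then
\[
K_n(z)\leq\frac{20}{N^2}\sum_{j\geq1}j\Big(1-\frac1N\Big)^{j-1}K_j(z).
\]
\end{enumerate}
\end{Lem}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

It remains to know how close to $1$ the function $\hat S$ can come. This is where the positivity of the steps is used. For $x\geq1$ put
\[
m(x)=\E(T_1\mathbf 1_{T_1\leq x}),\quad M(x)=\E\min\{T_1,x\},\quad G(x)=\frac{M(x)}x,\quad v(x)=\frac{m(x)^2}{G(x)} .
\]
The functions $m$, $M$ and $v$ are nondecreasing, $M\geq\max\{1,m\}$, and $G$ is nonincreasing with limit $0$.

\begin{Lem}\label{char}~
\begin{enumerate}[(i)]
\item For every $x\geq1$,
\[
|1-\hat S(1/x)|\geq\frac{v(x)}{32\,x^2}=\frac{m(x)^2}{32\,xM(x)} .
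\]
\item There is an infinite sequence of integers $3\leq e_1<e_2<\cdots$ such that, for all $\ell$,
\[
m(e_\ell)\geq\frac{M(e_\ell)}{\log^2e_\ell}\qquad\text{and}\qquad G(e_\ell)\leq C\,G(e_{\ell+1}).
\]
\end{enumerate}
\end{Lem}
\begin{proof}
Let $t=|1-\hat S(1/x)|$. We have $\sin y\geq y/2$ on $[0,1]$, $\P(T_1>x)\leq G(x)$, and $\E\sin^2(T_1/x)\leq2\E(1-\cos(T_1/x))\leq2t$. By the Cauchy--Schwarz inequality,
\[
t\geq\E\sin(T_1/x)\geq\frac{m(x)}{2x}-\sqrt{2tG(x)} .
\]
So one of $t$ and $\sqrt{2tG(x)}$ is at least $m(x)/(4x)$. As $m\leq M$, both cases give (i).

Between consecutive integers $m$ is constant and $G'(x)=-m(x)/x^2$. Hence, for an integer $j\geq3$,
\[
\log\frac{G(j)}{G(j+1)}=\int_j^{j+1}\frac{m(x)}{xM(x)}\,dx\leq\frac{m(j)}{jM(j)} .
\]
Since $G\to0$, the series $\sum m(j)/(jM(j))$ diverges. Therefore infinitely many integers $j\geq3$ satisfy $m(j)\geq M(j)/\log^2j$. Let $(e_\ell)$ list all of them. Then
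\[
\log\frac{G(e_\ell)}{G(e_{\ell+1})}\leq\frac1{e_\ell}+\sum_{j\geq3}\frac1{j\log^2j},
\]
which proves (ii).
\end{proof}

\subsection{Bound on the upper exponent}

\begin{Prop}\label{upper}
Let $S$ be aperiodic and $\od_X\leq d$. If $\E(T_1^\beta)<\infty$ for some $\beta\in[0,1]$, then
\begin{equation}\label{upb}
0\leq\ud_Y\leq\od_Y\leq\frac12\Big(1-\frac{\alpha}{2-\beta}\Big)=\frac{1-\beta+2d}{2(2-\beta)} .
\end{equation}
In particular $\od_Y\leq(1+2d)/4$ for every aperiodic law, and $\od_Y\leq d$ if $\E(T_1)<\infty$.
\end{Prop}
\begin{proof}
By Lemma \ref{kernel}(i), $K_n(\hat S(\lambda))$ is bounded below on $]0,\pi]$ by a positive function which does not depend on $n$. So $\inf_nW_Y(n)>0$.

Next, $G(x)\leq x^{-\beta}\E(T_1^\beta)$ and $m(e_1)>0$. Lemma \ref{char}(i) gives $|1-\hat S(\lambda)|\geq c\lambda^{2-\beta}$ on $]0,1/e_1]$, and aperiodicity extends this to $]0,\pi]$. We conclude with (\ref{rep}), Lemma \ref{kernel}(i) and (\ref{interp}) for $\kappa=2-\beta$.
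\end{proof}

If $\P(T_1>x)$ is of exact order $x^{-\beta}$, with $0<\beta<1$, then $m(x)$ and $M(x)$ are of order $x^{1-\beta}$. The same proof gives $|1-\hat S(\lambda)|\geq c\lambda^\beta$ and $2\od_Y\leq\max\{0,1-\alpha/\beta\}$, in agreement with (\ref{PV7}). Such laws therefore never increase memory.

\subsection{No increase when the memory parameter exists}

\begin{Prop}\label{joint}
Let $S$ be aperiodic and $\od_X\leq d$. If $\od_Y>d$, then
\[
\ud_Y\leq\Phi_d(\od_Y)<\od_Y .
\]
Consequently $\ud_Y\leq(1+2d)^2/8$ in all cases, and if $\Y$ has a memory parameter, this parameter is at most $d$.
\end{Prop}
\begin{proof}
Fix $b>2\od_Y$. Then $b>2H-1$ and $W_Y(j)\leq Cj^b$. Take $x=e_\ell$ and $N=C_0\,xM(x)$. By Lemma \ref{char}(i), $|1-\hat S|\geq m(e_1)^2/(32xM(x))$ on $[1/x,1/e_1]$. On $[1/e_1,\pi]$ this function is bounded away from zero. So we can choose $C_0\geq1$, independent of $\ell$, such that
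\[
|1-\hat S(\lambda)|\geq1/N\qquad\text{for }\lambda\in[1/x,\pi].
\]
For $\lambda<1/x$ the two parts of Lemma \ref{char} give
\[
|1-\hat S(\lambda)|\geq\frac{\lambda^2v(x)}{32}\geq\frac{\lambda^2xM(x)}{32\log^4x}\geq\frac{c\,N\lambda^2}{\log^4N}.
\]
Let $n=\lceil N^{(b+1-H)/H}\rceil$, so that $n\geq N$. We split the integral (\ref{rep}) at $1/x$. We use Lemma \ref{kernel}(ii) and $K_j\geq0$ above $1/x$, and (\ref{interp}) with $\kappa=2$ below:
\[
W_Y(n)\leq\frac{20}{N^2}\sum_{j\geq1}j\Big(1-\frac1N\Big)^{j-1}W_Y(j)+Cn^H\Big(\frac{\log^4N}{N}\Big)^{1-H}\leq CN^b\log^4N .
\]
Letting $\ell\to\infty$, we get
\[
2\ud_Y\leq\frac{Hb}{b+1-H}=2\Phi_d(b/2).
\]
It remains to let $b$ decrease to $2\od_Y$. The consequences follow from Proposition \ref{upper} and from $\Phi_d((1+2d)/4)=(1+2d)^2/8\geq d$.
\end{proof}

\subsection{Bound on the lower exponent when $\E(T_1^\beta)<\infty$}

For $0<\beta<1$ consider the condition
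\begin{equation}\label{thr}
\beta d<(1-\beta)\big(1-\sqrt{d+1/2}\,\big)^2 ,
\end{equation}
and define
\[
d^*(d,\beta)=
\begin{cases}
\Phi_d\left(\dfrac{(\sqrt{1+2d}-\sqrt\beta\,)^2}{4(1-\beta)}\right)&\text{if (\ref{thr}) holds},\\[3mm]
d&\text{otherwise}.
\end{cases}
\]
By Lemma \ref{optim} in the Appendix, $d^*$ is continuous in $d$, and $d^*>d$ exactly when (\ref{thr}) holds.

\begin{Prop}\label{lower}
Let $S$ be aperiodic and $\od_X\leq d$. If $\E(T_1^\beta)<\infty$ for some $\beta\in]0,1[$, then $\ud_Y\leq d^*(d,\beta)$.
\end{Prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\section{Random sampling with lacunary laws}\label{Princ}

We now show that the bounds of Section \ref{Gen} are attained. For a signal of period $P$, a forward step slightly shorter than $P$ is a backward step. One can thus tune $S$ so that the walk, reduced modulo $P$, has no drift. The laws below do this for infinitely many periods at once. The superposition of widely separated scales is a classical device, which goes back at least to Doeblin's universal laws \cite{Do}.

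\subsection{Increasing walks which are centred modulo many periods}

Let $(P_k)_{k\geq1}$ be powers of two and let $(r_k)_{k\geq2}$ be integers, with
\begin{equation}\label{lac}
P_1=1,\quad P_2=4,\quad r_2=2,\qquad 2\leq r_k\leq\frac{P_k}{8P_{k-1}}\quad(k\geq3).
\end{equation}
The associated \emph{lacunary law} is $S=\sum_{k\geq1}p_k\delta_{q_k}$, where
\[
q_1=1,\qquad q_k=P_k-r_kP_{k-1},\qquad p_k=p_{k-1}/r_k\qquad(k\geq2),
\]
and $p_1\geq1/2$ is fixed by $\sum p_k=1$. We have $P_k/2\leq q_k\leq P_k$. As $q_1=1$ and $q_2=2$, the law is aperiodic.

For $k\geq3$ define
\[
D_k=T_1\mathbf 1_{T_1<q_k}-r_kP_{k-1}\mathbf 1_{T_1=q_k},\qquad v_k=\E(D_k^2).
\]
For $l>k$, $P_k$ divides $q_l$. Moreover $p_lq_l=p_lP_l-p_{l-1}P_{l-1}$ for $l\geq2$, so that
\[
\sum_{l<k}p_lq_l=p_{k-1}P_{k-1}=p_kr_kP_{k-1},
\]
and this quantity is at least $p_1\geq1/2$. Therefore
\begin{equation}\label{Dk}
D_k\equiv T_1\pmod{P_k},\qquad\E(D_k)=0,\qquad|D_k|\leq r_kP_{k-1}.
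\end{equation}
Since $\E|D_k|=2p_kr_kP_{k-1}$, we also have
\begin{equation}\label{vk}
\frac1{4p_k}\leq p_k(r_kP_{k-1})^2\leq v_k\leq2p_k(r_kP_{k-1})^2 .
\end{equation}
In particular $v_k\to\infty$.

For $k\geq3$ let $I_k$ be the set of integers $j$ such that $8r_kP_{k-1}\leq2^j\leq P_k$. These sets are nonempty and disjoint, and the largest element of $I_k$ is $j(k)=\log_2P_k$. Let $I$ be their union. For $j\in I_k$ put
\[
\lambda_j=2\pi2^{-j},\qquad N_j=\frac1{\lambda_j^2v_k}=\frac{4^j}{4\pi^2v_k}\geq1 .
\]

Let $\mathcal G_d$ be the class of centred stationary Gaussian processes which have a spectral density, of class $C^\infty$ outside the origin, and satisfy $W_X(n)\sim cn^{2d}$ for some $c>0$. It contains the Gaussian FARIMA $(0,d,0)$ process $\X^0$. This is a standard white noise if $d=0$, and its covariance is positive and of exact order $h^{-\alpha}$ if $d>0$ (see \cite{BD}). We denote its sampled version by $\Y^0$.

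\begin{Lem}\label{process}
Let $S$ be lacunary, and let $0\leq w_j\leq j^{-4}2^{-j\alpha}$ for $j\in I$. There is $\X\in\mathcal G_d$ such that, for all $n$,
\begin{equation}\label{WY}
c\sum_{j\in I}w_j\min\{n,N_j\}\leq W_Y(n)-W_{Y^0}(n)\leq C\sum_{j\in I}w_j\min\{n,N_j\}.
\end{equation}
\end{Lem}
\begin{proof}
Let $j\in I_k$ and $z=\hat S(\lambda_j)$. As $\lambda_j$ is a multiple of $2\pi/P_k$, (\ref{Dk}) gives $z=\E(e^{i\lambda_jD_k})$, where $\lambda_jD_k$ is centred and bounded by $1$. For $|y|\leq1$ we have $|e^{iy}-1-iy|\leq y^2/2$ and $1-\cos y\geq11y^2/24$. Hence
\[
\frac{11}{24N_j}\leq\Re(1-z)\leq|1-z|\leq\frac1{2N_j},\qquad
1-|z|^2=2\,\Re(1-z)-|1-z|^2\geq\frac2{3N_j}.
\]
By continuity there is a nonempty open interval $J_j\subset[\lambda_j,3\lambda_j/2]$ on which
\[
\frac1{4N_j}\leq|1-\hat S|\leq\frac1{N_j},\qquad1-|\hat S|^2\geq\frac1{2N_j}.
\]
By Lemma \ref{kernel}(i), the ratio $K_n(\hat S(\lambda))/\min\{n,N_j\}$ lies between two absolute positive constants for $\lambda\in J_j$.

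Let $\nu_j$ be a probability measure with a $C^\infty$ density supported in $J_j$. Let $\X^1$ be a centred Gaussian process, independent of $\X^0$, with folded spectral measure $\sum w_j\nu_j$. Then $\X=\X^0+\X^1$ satisfies (\ref{WY}) by (\ref{rep}), and its spectral density is smooth outside the origin. Finally, by (\ref{fejer}),
\begin{equation}\label{WX1}
W_{X^1}(n)\leq\sum_{j\in I}w_j\min\{n,4^j/n\}.
\end{equation}
The quantity $n^{-2d}\min\{n,4^j/n\}$ is at most $2^{j\alpha}$, and it tends to $0$ as $n\to\infty$. By dominated convergence $W_{X^1}(n)=o(n^{2d})$, so $\X\in\mathcal G_d$.
\end{proof}

The term of index $j$ in (\ref{WY}) stops growing at $n=N_j$. To keep $W_Y(n)$ large for all $n$, each block $I_{k+1}$ must take over early enough from the block $I_k$. Given $b>2d$ and $0\leq a\leq2\Phi_d(b/2)$, we choose, for $j\in I_k$,
\begin{equation}\label{weights}
w_j=
\begin{cases}
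j^{-4}\min\{2^{-j\alpha},\,N_j^{a-1}\}&\text{if }j<j(k),\\
j^{-4}\min\{2^{-j\alpha},\,v_{k+1}^{\,b}/N_j\}&\text{if }j=j(k).
\end{cases}
\end{equation}

\begin{Lem}\label{relay}
Suppose that
\begin{equation}\label{take}
P_k^{2H}/v_k\geq v_{k+1}^{\,b-o(1)}\qquad\text{as }k\to\infty.
\end{equation}
Then the process of Lemma \ref{process} with the weights (\ref{weights}) satisfies $2\ud_Y\geq a$.
\end{Lem}
\begin{proof}
By Proposition \ref{upper} we may assume $a>0$. The conditions on $a$ and $b$ imply
\[
a<b,\qquad H-(1-H)a/b\geq a .
\]
For large $n$, let $k$ be the largest index such that $v_k^b\leq n^a$. Then $n^a<v_{k+1}^b$, and $k\to\infty$ with $n$. The smallest $j\in I_k$ has $2^j<16r_kP_{k-1}$, so by (\ref{vk}) it satisfies $N_j\leq7/p_k\leq28v_k\leq n$.

Let now $j$ be the largest element of $I_k$ with $N_j\leq n$. Then $W_Y(n)\geq cw_jN_j$. Also $j=O(\log n)$, because $4^j=4\pi^2v_kN_j\leq4\pi^2n^2$.

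If $j<j(k)$, then $N_j>n/4$. So $N_j^a\geq cn^a$ and
\[
2^{-j\alpha}N_j=N_j^H(4\pi^2v_k)^{-(1-H)}\geq c\,n^{H-(1-H)a/b}\geq c\,n^a .
\]
If $j=j(k)$, then $2^{-j\alpha}N_j=P_k^{2H}/(4\pi^2v_k)\geq n^{a-o(1)}$ by (\ref{take}), and $v_{k+1}^b>n^a$. In both cases $w_jN_j\geq n^{a-o(1)}$.
\end{proof}

\subsection{Increase of memory without moment condition}

Let $S_0$ be the lacunary law with $r_k=2$ and $P_k=2^{k!}$ for $k\geq2$, that is
\[
S_0=\tfrac12\delta_1+\sum_{k\geq2}2^{-k}\delta_{P_k-2P_{k-1}}=\tfrac12\delta_1+\tfrac14\delta_2+\tfrac18\delta_{56}+\cdots
\]
Its tail is $\P(T_1>x)=x^{-o(1)}$. By (\ref{PV7}), it turns every covariance bounded by a negative power of $h$ into one which decays faster than all powers. Nevertheless it produces every possible increase of memory.

\begin{Prop}\label{main}
Let $d<d_2\leq(1+2d)/4$ and $0\leq d_1\leq\Phi_d(d_2)$. There is $\X\in\mathcal G_d$ whose sampled version under $S_0$ satisfies
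\[
\ud_Y=d_1,\qquad\od_Y=d_2 .
\]
Hence (\ref{region}) describes exactly the pairs $(\ud_Y,\od_Y)$ with $\od_Y>d$ which occur when $S$ is aperiodic and $\od_X\leq d$.
\end{Prop}
\begin{proof}
Put $a=2d_1$ and $b=2d_2\leq H$, and use the weights (\ref{weights}). By (\ref{vk}),
\[
v_k=P_k^{o(1)},\qquad v_{k+1}=P_k^{2+o(1)},\qquad N_{j(k)}=P_k^{2+o(1)} .
\]
Thus (\ref{take}) holds, and $2\ud_Y\geq a$. Moreover $w_{j(k)}N_{j(k)}=N_{j(k)}^{b+o(1)}$. Taking $n=\lceil N_{j(k)}\rceil$ in (\ref{WY}) gives $2\od_Y\geq b$.

We turn to the reverse inequalities. The sequence $W_{Y^0}$ is bounded. Indeed $\Y^0$ is a white noise if $d=0$, and otherwise (\ref{PV7}) applies with $\beta<\alpha$. Since $N_j^{a-1}\min\{n,N_j\}\leq n^a$, the indices other than the $j(k)$ contribute at most $Cn^a$ to (\ref{WY}). For $j=j(k)$ and $0<\varepsilon<1-b$,
\[
w_j\min\{n,N_j\}\leq j^{-4}v_{k+1}^b(n/N_j)^{b+\varepsilon}\leq C_\varepsilon\,j^{-4}n^{b+\varepsilon}.
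\]
Hence $2\od_Y\leq b$.

Finally fix an integer $t\geq1$ and take $n=P_k^t$. As $v_{l+1}\leq4P_l^2$, the indices $j(l)$ with $l\leq k$ contribute at most $CP_k^{2b}=Cn^{2b/t}$. Those with $l>k$ contribute at most $Cn\sum_{l>k}P_l^{-\alpha}$, which tends to $0$ as $k\to\infty$. So $2\ud_Y\leq\max\{a,2b/t\}$, and we let $t\to\infty$.
\end{proof}

\subsection{Increase of memory when $\E(T_1^\beta)<\infty$}

\begin{Prop}\label{moment}
Let $0<\beta<1$. When $\X$ ranges over $\mathcal G_d$ and $S$ over the aperiodic laws with $\E(T_1^\beta)<\infty$,
\[
\max\od_Y=\frac{1-\beta+2d}{2(2-\beta)},\qquad\max\ud_Y=d^*(d,\beta).
\]
Consequently, under this moment condition,
\begin{itemize}
\item the upper exponent can always be made larger than $d$;
\item the lower exponent can be made larger than $d$ if and only if (\ref{thr}) holds.
\end{itemize}
\end{Prop}
\begin{proof}
By Propositions \ref{upper} and \ref{lower}, it suffices to reach the two values. For $k\geq3$ take powers of two such that $P_k/P_{k-1}\geq24^{1/(1-\beta)}$ and
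\[
\frac{\log P_{k+1}}{\log P_k}\longrightarrow\theta\in\,]1,\infty] .
\]
Put $r_k=\lceil2(P_k/P_{k-1})^\beta\rceil\leq3(P_k/P_{k-1})^\beta$. Then (\ref{lac}) holds, and $c\,3^{-k}\leq p_kP_k^\beta\leq C\,2^{-k}$. Since $k=o(\log P_k)$, the moment of order $\beta$ of $S$ is finite and all higher moments are infinite. From (\ref{vk}),
\begin{equation}\label{vkbeta}
v_k=P_k^{\beta+o(1)}P_{k-1}^{2(1-\beta)} .
\end{equation}

For the upper exponent take $\theta=\infty$ and $w_j=j^{-4}2^{-j\alpha}$. Then $N_{j(k)}=P_k^{2-\beta+o(1)}$ and $w_{j(k)}=P_k^{-\alpha+o(1)}$. At $n=\lceil N_{j(k)}\rceil$, (\ref{WY}) gives $W_Y(n)\geq n^{1-\alpha/(2-\beta)-o(1)}$.

For the lower exponent suppose first that (\ref{thr}) holds. With the notation of Lemma \ref{optim}, take $\theta=\theta^*$, $b=\rho^*>2d$ and $a=2\Phi_d(b/2)=2d^*$. By (\ref{vkbeta}),
\[
v_{k+1}=P_k^{\beta\theta+2(1-\beta)+o(1)},\qquad
\frac{P_k^{2H}}{v_k}=P_k^{2H-\beta-2(1-\beta)/\theta+o(1)}=v_{k+1}^{\,b+o(1)} .
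\]
Lemma \ref{relay} yields $\ud_Y\geq d^*$.

If (\ref{thr}) fails, then $d^*=d>0$. We sample $\X^0$ with the uniform law on $\{1,2\}$. As $h\leq T_h\leq2h$, the covariance remains positive and of exact order $h^{-\alpha}$, so $\ud_Y=d$.
\end{proof}

The two maxima are reached here by different laws. We have not determined the full set of pairs $(\ud_Y,\od_Y)$ under a moment condition.

\section{The particular case $d=0$}\label{Short}

When $d=0$, condition (\ref{thr}) holds for all $\beta\in]0,1[$, and $d^*(0,\beta)=(1-\sqrt\beta)/8$. With Propositions \ref{upper}, \ref{joint} and \ref{main} for the end points, this gives (\ref{dzero}) and its optimality. A finite mean thus prevents any polynomial growth of $W_Y$, and no moment of lower order does.

\begin{exx}
Take $d=0$, $d_1=1/8$ and $d_2=1/4$ in Proposition \ref{main}. Then $\var(X_1+\dots+X_n)\sim n$, whereas
\[
\liminf_{n\to\infty}\frac{\log\var(Y_1+\dots+Y_n)}{\log n}=\frac54,\qquad
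\limsup_{n\to\infty}\frac{\log\var(Y_1+\dots+Y_n)}{\log n}=\frac32 .
\]
By \cite[Proposition 1]{PV}, $\sigma_X$ cannot be absolutely summable. Yet $\X$ satisfies several other usual criteria of short memory.

First, being Gaussian with $W_X(n)\to1$, it obeys Donsker's invariance principle.

Second, the series $\sum_{h\geq0}\sigma_X(h)$ converges. Indeed the series $\sum_h\int\cos(h\lambda)\nu_j(d\lambda)$ converges for each $j$, its partial sums are bounded by $C2^j$, and $\sum w_j2^j<\infty$.

Third, it satisfies the condition of Maxwell and Woodroofe \cite{MW}. If $\mathcal F_0$ is generated by $(X_n)_{n\leq0}$, the white noise $(X^0_n)_{n\geq1}$ is independent of $\mathcal F_0$, and (\ref{WX1}) gives
\begin{align*}
\sum_{n\geq1}n^{-3/2}\big\|\E(X_1+\dots+X_n\mid\mathcal F_0)\big\|_2
&\leq\sum_{j\in I}\sqrt{w_j}\sum_{n\geq1}n^{-3/2}\min\{n,2^j\}\\
&\leq C\sum_{j\in I}j^{-2}<\infty .
\end{align*}
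\end{exx}

A large variance might be due to rare events only. The last result shows that the sampled sums themselves can be of order $n^{3/4+o(1)}$, with the limit law of a recurrent walk in random scenery. Let
\[
\Xi(t)=\int_{\mathbb R}L_t(x)\,dB(x),\qquad0\leq t\leq1,
\]
be the process of \cite{KS}. Here $L$ is the local time of a standard Brownian motion, and $B$ is an independent two-sided Brownian motion. For a sequence $(u_l)$, let $\Sigma_n(u)\in C[0,1]$ be the polygonal line through the points $(l/n,\,u_1+\dots+u_l)$, $0\leq l\leq n$.

\begin{Prop}\label{scenery}
There are an aperiodic law $S$, a centred stationary Gaussian process $\X$ with a spectral density and with $W_X(n)\to1$, integers $n_k\to\infty$ and constants $c_k=n_k^{3/4+o(1)}$, such that $c_k^{-1}\Sigma_{n_k}(\Y)$ converges in law to $\Xi$ in $C[0,1]$.
\end{Prop}
\begin{proof}
See Appendix \ref{app:scenery}.
\end{proof}

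\section{Appendix}

\subsection{Proof of Lemma \ref{kernel}}\label{app:kernel}

Clearly $K_n\leq n$. Summing geometric series,
\begin{equation}\label{Kid}
K_n(z)=-1+\frac2n\,\Re\sum_{j=1}^n\frac{1-z^j}{1-z}
=\frac{1-|z|^2}{|1-z|^2}-\frac2n\,\Re\frac{z(1-z^n)}{(1-z)^2}.
\end{equation}
The first expression gives $K_n(z)\leq4/|1-z|$.

On the circle, the lower bound in (i) only says that the Fej\'er kernel is nonnegative. For $|z|<1$, since $K_n$ is harmonic,
\[
K_n(z)=\frac1{2\pi}\int_{-\pi}^\pi K_n(e^{it})\frac{1-|z|^2}{|e^{it}-z|^2}\,dt .
\]
Keep only the interval $|t|\leq\min\{1/n,|1-z|\}$. On it $K_n(e^{it})\geq4n/\pi^2$ and $|e^{it}-z|\leq2|1-z|$. This proves (i).

For (ii) put $r=1-1/N$. Exchanging the order of summation,
\[
(1-r)^2\sum_{j\geq1}jr^{j-1}K_j(z)=1+2\,\Re\sum_{h\geq1}(rz)^h=\frac{1-r^2|z|^2}{|1-rz|^2}.
\]
Now $1-r^2|z|^2\geq\max\{1-|z|^2,1/n\}$ and $|1-rz|\leq|1-z|+1/N\leq2|1-z|$. By (\ref{Kid}),
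\[
K_n(z)\leq\frac{1-|z|^2+4/n}{|1-z|^2}\leq20\,\frac{1-r^2|z|^2}{|1-rz|^2},
\]
which proves (ii).

\subsection{A technical result}

\begin{Lem}\label{optim}
For $0<\beta<1$ let
\[
\rho(\theta)=\frac{2H-\beta-2(1-\beta)/\theta}{\beta\theta+2(1-\beta)},\qquad\rho^*=\sup_{\theta\geq1}\rho(\theta).
\]
Then $\rho^*>2d$ if and only if (\ref{thr}) holds. In that case the supremum is attained at some $\theta^*>1$, and
\[
\rho^*=\frac{(\sqrt{2H}-\sqrt\beta\,)^2}{2(1-\beta)} .
\]
In all cases $d^*(d,\beta)=\max\{d,\Phi_d(\rho^*/2)\}$, and this is a continuous function of $d$.
\end{Lem}
\begin{proof}
The inequality $\rho(\theta)>2d$ is equivalent to $(1-\beta)(1-H-1/\theta)>\beta d(\theta-1)$. It fails at $\theta=1$. For $\theta>1$ it reads
\[
\beta d<(1-\beta)\Big(\frac1\theta-\frac H{\theta-1}\Big).
\]
The maximum of the last bracket is $(1-\sqrt H)^2$, reached at $1/\theta=1-\sqrt H$. This proves the first claim.

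Suppose $\rho^*>2d$. Since $\rho(1)\leq2d$ and $\rho(\theta)\to0$ at infinity, the supremum is attained at some $\theta^*>1$. On $[1,\infty[$ we have
\[
\rho^*\beta\theta+\frac{2(1-\beta)}\theta\geq2H-\beta-2\rho^*(1-\beta),
\]
with equality at the interior point $\theta^*$. The left side is convex, so its value there is its minimum on $]0,\infty[$, namely $2\sqrt{2\rho^*\beta(1-\beta)}$. Hence $\big(\sqrt\beta+\sqrt{2\rho^*(1-\beta)}\,\big)^2=2H$, which gives the formula.

Finally $\rho^*>0$, and $\rho^*$ is Lipschitz in $d$ because the denominator of $\rho$ is at least $1$.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}\label{app:lower}

We may assume (\ref{int}) and $\ud_Y>d$. Fix $a$ with $2d<a<2\ud_Y$. By Proposition \ref{upper}, $a<H$. Put $b=a(1-H)/(H-a)$, so that $a=2\Phi_d(b/2)$ and $b>2d$. By Lemma \ref{optim} it is enough to prove $b\leq\rho^*$. We do so by following a sequence of records, much as one does for uniform exponents in Diophantine approximation.

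\medskip
$\bullet$ \emph{Each sample size is served by some scale.}
By (\ref{rep}), (\ref{int}), Lemmas \ref{kernel}(i) and \ref{char}(i), and aperiodicity,
\[
W_Y(n)\leq C+C\sup_{x\geq e_1}x^{-\alpha}\min\{n,x^2/v(x)\}.
\]
As $W_Y(n)/n^a\to\infty$, for every large $n$ there is $x\geq e_1$ such that
\[
x^\alpha\leq n^{1-a}\qquad\text{and}\qquad n^a\leq x^{2H}/v(x).
\]
These two inequalities imply $v(x)\leq n^{(1-a)H/(1-H)-a}=n^{a/b}$. Choose $\ell\geq2$ with $e_{\ell-1}\leq x\leq e_\ell$, and put $R_\ell=e_\ell^{2H}/v(e_{\ell-1})$. By monotonicity of $v$,
\begin{equation}\label{cover}
v(e_{\ell-1})^b\leq n^a\leq R_\ell .
\end{equation}

\medskip
$\bullet$ \emph{An inequality between successive records.}
By (\ref{cover}) the sequence $(R_\ell)$ is unbounded. Let $\ell_1=2$, and let $\ell_{k+1}$ be the first $\ell>\ell_k$ with $R_\ell>R_{\ell_k}$. Put $u_k=e_{\ell_k}$ and $s_k=e_{\ell_k-1}$, so that $s_{k+1}\geq u_k$.

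For large $k$ choose $n$ with $R_{\ell_k}<n^a\leq2R_{\ell_k}$. The index $\ell$ given by (\ref{cover}) is then at least $\ell_{k+1}$. Hence
\begin{equation}\label{chain}
v(s_{k+1})^b\leq2u_k^{2H}/v(s_k).
\end{equation}
Write $A_k=\log M(u_k)\geq0$ and $g_k=-\log G(u_k)$. Then $\log u_k=A_k+g_k$, and $g_k$ is nondecreasing with limit $\infty$. The moment condition gives $g_k\geq\beta\log u_k-C$, so
\[
\limsup_{k\to\infty}\frac{A_k}{g_k}\leq\frac{1-\beta}\beta,\qquad\log\log u_k=o(g_k).
\]
By Lemma \ref{char}(ii),
\[
\log v(s_{k+1})\geq2\log m(u_k)-\log G(u_{k+1})-C\geq2A_k+g_{k+1}-o(g_k).
\]
Using this for $k$ and for $k-1$ in (\ref{chain}), we obtain
\[
b(2A_k+g_{k+1})+2A_{k-1}+g_k\leq2H(A_k+g_k)+o(g_k).
\]

\medskip
$\bullet$ \emph{Passing to the limit.}
Put $\xi_k=A_k/g_k$ and $\theta_k=g_{k+1}/g_k\geq1$. Dividing by $g_k$,
\[
b(2\xi_k+\theta_k)+2\,\frac{\xi_{k-1}}{\theta_{k-1}}\leq2H\xi_k+2d+o(1).
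\]
Since $(\xi_k)$ is bounded, so is $(\theta_k)$. Take a subsequence along which $\xi_k/\theta_k$ tends to the lower limit of the whole sequence, while $\xi_k\to\xi$ and $\theta_k\to\theta\geq1$. Along it $\xi_{k-1}/\theta_{k-1}\geq\xi/\theta-o(1)$. Therefore
\[
b\theta-2d\leq2\xi\,(H-b-1/\theta).
\]
The left side is positive, hence so is the bracket, and we may replace $\xi$ by its upper bound $(1-\beta)/\beta$. The resulting inequality is $b\leq\rho(\theta)$. This completes the proof.

\subsection{Proof of Proposition \ref{scenery}}\label{app:scenery}

We use the following case of \cite[Theorem 1.1]{KS}. Let $(U_l)$ be a random walk on $\Z$ whose steps are centred, have finite variance $v$, and generate $\Z$. Let $(\zeta_x)_{x\in\Z}$ be independent standard normal variables, independent of the walk. Then
\begin{equation}\label{KS}
v^{1/4}n^{-3/4}\,\Sigma_n\big((\zeta_{U_l})_l\big)\longrightarrow\Xi\qquad\text{in law in }C[0,1].
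\end{equation}

\medskip
$\bullet$ \emph{Choice of the sampling law.}
We take a lacunary law with $r_k=2$ for all $k$, so $p_k=2^{-k}$. Put $n_2=1$. Let $k\geq3$, and suppose that $P_1,\dots,P_{k-1}$ and $n_{k-1}$ are chosen. They already determine the law of $D_k$, which charges $1$. Put $\varepsilon_k=2^{-k}/n_{k-1}$. Choose $n_k$ such that
\[
n_k^{1/k}\geq\max\{P_{k-1},1/\varepsilon_k\},
\]
and such that the two sides of (\ref{KS}), for steps $D_k$ and $n=n_k$, are within Prokhorov distance $1/k$. Then choose a power of two $P_k\geq16P_{k-1}n_k^2$. We set
\[
c_k=\varepsilon_k\,v_k^{-1/4}\,n_k^{3/4}.
\]
As $1/2\leq v_k\leq4P_{k-1}^2$, we have $c_k=n_k^{3/4+o(1)}$.

\medskip
$\bullet$ \emph{The component of period $P_k$.}
Let $(\zeta_x)$ be independent standard normal variables indexed by $\Z/P_k\Z$, with average $\bar\zeta$. The periodic process $Z^{k,0}_t=\zeta_{t\bmod P_k}-\bar\zeta$ has covariance $\mathbf 1_{P_k|h}-1/P_k$.

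By (\ref{Dk}), $T_l\equiv U_l$ modulo $P_k$, where $(U_l)$ is a walk with steps $D_k$. For $l\leq n_k$ we have $|U_l|<P_k/2$. So $(\zeta_{T_l\bmod P_k})_{l\leq n_k}$ has exactly the law which appears in (\ref{KS}). Moreover $\|n_k\bar\zeta\|_2\leq1$. Hence $c_k^{-1}\varepsilon_k\Sigma_{n_k}\big((Z^{k,0}_{T_l})_l\big)$ converges in law to $\Xi$.

For $0<\eta\leq\pi/P_k$ let $Z^{k,\eta}$ be the centred Gaussian process with covariance
\[
\frac{\sin\eta h}{\eta h}\Big(\mathbf 1_{P_k|h}-\frac1{P_k}\Big).
\]
On the circle, its spectral measure spreads the mass $1/P_k$ uniformly on each arc of centre $2\pi j/P_k$ and half-length $\eta$, for $0<j<P_k$. The law $S$ is now fixed. Conditioning on the walk, we see that $(Z^{k,\eta}_{T_l})_{l\leq n_k}$ converges in law to $(Z^{k,0}_{T_l})_{l\leq n_k}$ as $\eta\to0$. We can therefore choose $\eta_k>0$ so small that, with $Z^k=Z^{k,\eta_k}$,
\begin{equation}\label{level}
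c_k^{-1}\varepsilon_k\,\Sigma_{n_k}\big((Z^k_{T_l})_l\big)\longrightarrow\Xi\qquad\text{in law}.
\end{equation}

\medskip
$\bullet$ \emph{The process $\X$.}
Let $\X=\X^0+\sum_{k\geq3}\varepsilon_kZ^k$, where $\X^0$ is a standard Gaussian white noise and all the terms are independent. This process has a spectral density. The folded spectral measure $\mu_k$ of $Z^k$ has mass at most $1$, is carried by $[\pi/P_k,\pi]$, and satisfies $\mu_k([0,u])\leq2u/\pi$. By (\ref{fejer}), $W_{Z^k}(n)$ is bounded uniformly in $k$ and $n$, and tends to $0$ for fixed $k$. Since $\sum\varepsilon_k^2\leq1$, we get $W_X(n)\to1$.

\medskip
$\bullet$ \emph{The other components are negligible at time $n_k$.}
The components of index $j>k$ contribute to $\Sigma_{n_k}(\Y)$ a term whose supremum has $L^2$ norm at most $n_k\sum_{j>k}\varepsilon_j\leq1$.

Let $\Y'$ be the sampled version of $\X^0+\sum_{3\leq j<k}\varepsilon_jZ^j$. On $[\pi/P_{k-1},\pi]$,
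\[
|1-\hat S(\lambda)|\geq\frac{1-\cos\lambda}2\geq\frac{\lambda^2}{\pi^2}\geq P_{k-1}^{-2}.
\]
So Lemma \ref{kernel}(i) gives $W_{Y'}(n)\leq5P_{k-1}^2$ for all $n$. Each partial sum of $\Y'$ up to time $n_k$ is a sum over dyadic blocks, with at most one block of each length. For a given length, the expected squares of the block sums add up to at most $5P_{k-1}^2n_k$. Hence
\[
\big\|\sup|\Sigma_{n_k}(\Y')|\big\|_2\leq(1+\log_2n_k)\sqrt{5n_k}\,P_{k-1}=n_k^{1/2+o(1)}=o(c_k).
\]
Together with (\ref{level}), this proves the proposition.

\begin{thebibliography}{99}

\bibitem{BD} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}, second edition. Springer, 1991.

\bibitem{CC} G. Cohen and J.-P. Conze. CLT for random walks of commuting endomorphisms on compact abelian groups. arXiv:1411.3540.

\bibitem{Da} D. J. Daley. The Hurst index of long-range dependent renewal processes. \emph{Ann. Probab.} 27 (1999), 2035--2041.

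\bibitem{DU} G. Deligiannidis and S. Utev. Variance of partial sums of stationary sequences. \emph{Ann. Probab.} 41 (2013), 3606--3616.

\bibitem{Do} W. Doeblin. Sur l'ensemble de puissances d'une loi de probabilit\'e. \emph{Studia Math.} 9 (1940), 71--96.

\bibitem{GP} N. Guillotin-Plantard and C. Prieur. Central limit theorem for sampled sums of dependent random variables. arXiv:0712.3696.

\bibitem{HY} C. C. Heyde and Y. Yang. On defining long-range dependence. \emph{J. Appl. Probab.} 34 (1997), 939--944.

\bibitem{KS} H. Kesten and F. Spitzer. A limit theorem related to a new class of self similar processes. \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 5--25.

\bibitem{LR} K. {\L}atuszy\'nski and G. O. Roberts. CLTs and asymptotic variance of time-sampled Markov chains. arXiv:1102.2171.

\bibitem{MW} M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28 (2000), 713--724.

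\bibitem{OP1} M. Ould Haye and A. Philippe. Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

\bibitem{OP2} M. Ould Haye and A. Philippe. Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem{OPR} M. Ould Haye, A. Philippe and C. Robet. Inference for continuous-time long memory randomly sampled processes. arXiv:1908.06735.

\bibitem{PRV} A. Philippe, C. Robet and M.-C. Viano. Random discretization of stationary continuous time processes. \emph{Metrika} 84 (2021), 375--400.

\bibitem{PV} A. Philippe and M.-C. Viano. Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference} 140 (2010), 1110--1124. Statements are numbered as in arXiv:0810.1718.

\bibitem{SS} H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8 (1960), 225--248.

\end{thebibliography}

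\end{document}
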